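# Broximal Gradient Descent with Shrinking Radii: Tight Lower Bounds from a Single Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broximal Gradient Descent (BGD) is tuned through the radius of a ball rather than a stepsize. With radii that never increase, Qian and Richtárik obtained the rate $\mathcal O(LR^2/K)$ for convex $L$-smooth problems with initial distance $R$, and the complexity $\mathcal O(\kappa\ln\frac1\epsilon)$ for strongly convex problems with condition number $\kappa$. We prove matching lower bounds. For each horizon $K$ we construct one smooth convex function, in dimension $(2K)^{\mathcal O(K)}$, on which *every* radius sequence $R\ge t_0\ge t_1\ge\cdots$ leaves a gap of $\Omega(LR^2/K)$. The radii may thus be adaptive, random, or chosen with complete knowledge of the function. The same construction forces $\Omega(\kappa\ln\frac1\epsilon)$ iterations when $\epsilon\le\frac14$ and $\kappa$ exceeds a constant multiple of $\ln\ln\frac1\epsilon$. If the radius may grow by a fixed factor at every step, the convex bound becomes $LR^2K^{-1-o(1)}$, although such radii fully accelerate BGD on strongly convex quadratics.

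## 1 Introduction

Our starting point is the composite problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),$$
with $f$ convex and $L$-smooth, and $g$ proper, closed and convex.

**Broximal gradient descent.** Extending the constrained method of Richtárik, Gruntkowska and Li (2026), Qian and Richtárik (2026) study the iteration
$$x_{k+1}\in\operatorname*{argmin}_{\|z-x_k\|\le t_k}\ \langle\nabla f(x_k),z\rangle+g(z).\tag{1}$$
They propose constant, decaying, geometric, adaptive and halving rules for the radii $t_k$, and recover the classical rates of proximal gradient descent. None of these five rules ever increases the radius.

**Can better radii accelerate?** The silver stepsizes improve the rate of gradient descent to $\mathcal O(K^{-1.271})$ (Altschuler and Parrilo, 2025), and adaptive stepsizes reach $\mathcal O(K^{-1.275})$ (Divilkovskiy, 2026). Shrinking radii do not obviously exclude such gains. For $g\equiv0$ the implicit stepsize is $t_k/\|\nabla f(x_k)\|$, which is large whenever the gradient is small. In the network experiment of Qian and Richtárik (2026), it grows by two orders of magnitude while the radius falls. A hard instance must therefore keep the gradient large, even against radii chosen to make it small.

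**Related work.** Lower bounds for prescribed stepsizes were developed by Ma and Chen (2026), Jung, Cho and Yun (2026), and Ye and Liu (2026), among others. Jeong and Hong (2026) proved that the silver rates are optimal in that class. These works build the instance from the stepsizes. They do not apply directly to (1), whose stepsizes depend on the instance even when the radii are prescribed. Richtárik and Li (2026) give a constant-radius lower bound for the ball-proximal point method, on nonsmooth functions. For the radius sequences considered here, the only applicable bounds we know in the literature are those for general first-order methods (Table 1).

We borrow two ideas. Letting the overshoot of a long step activate a new part of the objective comes from Ma and Chen (2026) and from the Huber chains of Jung, Cho and Yun (2026). Deducing the convex bound from a strongly convex one follows Jeong and Hong (2026). What is new is a homogeneous, tree-structured function whose activations work for all bounded stepsize sequences at once.

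| Work | Steps covered | One instance for all steps | Convex gap | Strongly convex complexity |
|---|---|---|---|---|
| Nemirovsky and Yudin (1983) | arbitrary | yes | $K^{-2}$ | $\sqrt\kappa\ln\frac1\epsilon$ |
| Jeong and Hong (2026) | prescribed stepsizes | no | $K^{-1.272}$ | $\kappa^{0.786}\ln\frac1\epsilon$ |
| This paper | shrinking radii | yes | $K^{-1}$ | $\kappa\ln\frac1\epsilon$ |
| This paper | radii of bounded growth | yes | $K^{-1-o(1)}$ | $\kappa^{1-o(1)}\ln\frac1\epsilon$ |

*Table 1: Lower bounds, up to constants. Our rows assume $t_0=\mathcal O(R)$. The ranges of $\kappa$ and $\epsilon$ are given in Corollary 5.1.*

**Contributions.**

- **Master theorems.** Theorem 3.1 gives a function on which every drop of the gradient norm prepares a rebound. Theorem 3.2 deduces a cap on the implicit stepsizes of all radius sequences with $t_0=\mathcal O(R)$ and bounded growth.
- **Tight bounds.** For shrinking radii with $t_0=\mathcal O(R)$, the smooth convex rate of Qian and Richtárik (2026) is optimal up to a constant. So is their strongly convex rate, when $\kappa$ exceeds a constant multiple of $\ln\ln\frac1\epsilon$ (Corollaries 4.1 and 5.1).
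- **The growth needed to accelerate.** With $t_0=\mathcal O(R)$, improving the exponent of $1/K$ requires the radius to jump by a power of $K$ in a single step (Remark 4.2). No such obstruction exists on strongly convex quadratics (Example 5.2).

## 2 Notation, Assumptions, and the Algorithm

**Notation.** We write $x_\star$ for the minimizer, $F_\star:=F(x_\star)$, $R:=\|x_0-x_\star\|$ and $s^+:=\max\{s,0\}$. For $\mu$-strongly convex $f$, let $\kappa:=L/\mu$. The relation $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

**Standing assumption.** We restrict the values of the radii, but not how they are computed.

**Definition 2.1.** Let $\Gamma,\Lambda\ge1$. Radii $t_k\ge0$ are *$(\Gamma,\Lambda)$-tame* if
$$t_0\le\Gamma R\qquad\text{and}\qquad t_k\le\Gamma\Lambda^{k-i}t_i\quad\text{for all }i<k.$$

The $(1,1)$-tame sequences are those with $R\ge t_0\ge t_1\ge\cdots$. Taking $\Gamma=1/0.99$ accommodates the inexact subproblem solver of Qian and Richtárik (2026). Taking $\Lambda=2$ allows the radius to double at every step.

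**The algorithm.** All our instances have $g\equiv0$. Whenever $\nabla f(x_k)\ne0$, iteration (1) then reads
$$x_{k+1}=x_k-\gamma_k\nabla f(x_k),\qquad \gamma_k:=t_k/\|\nabla f(x_k)\|.\tag{2}$$

## 3 Master theorems

The first theorem describes the hard instance and does not mention radii.

**Theorem 3.1.** *There is an absolute constant $C\ge1$ with the following property. For every integer $K\ge1$, every $B\ge C$ and every $\mu\in(0,\frac1{2B}]$, there exist a $2$-smooth, $\mu$-strongly convex function $f$ in dimension $(KB)^{\mathcal O(K)}$, with minimizer $0$, and a point $x_0$ with $1\le\|x_0\|^2\le2$, such that the following holds.*

*Take any $\gamma_0,\dots,\gamma_{K-1}\in[0,B]$. Let $x_{k+1}=x_k-\gamma_k\nabla f(x_k)$ and $P_k:=\prod_{i<k}(1-\mu\gamma_i)$. Then there are positive numbers $V_0,\dots,V_K$ and $D_0,\dots,D_K$, with $D_0=1$, satisfying*

1. $\|x_k\|\ge P_k$ *and* $C^{-1}V_k\le\|\nabla f(x_k)\|^2/P_k^2\le CV_k$;
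2. $D_k\le V_k\le C(KB)^{12}D_k$;
3. $V_{k+1}\ge V_k-C\gamma_kD_k$;
4. $D_{k+1}\ge\dfrac{\gamma_k^2}{CB}\,D_k$.

Here $V_k$ stands for the squared gradient norm, and $D_k$ for the part of it that the next step can remove. By claim 4, that same part grows geometrically while the stepsizes exceed a multiple of $\sqrt B$. To raise the stepsize from $\sqrt B$ to $B$ without enlarging the radius, the gradient would have to collapse during such a run of long steps. Claims 3 and 4 rule this out.

**Theorem 3.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $K\ge1$ be an integer, let $\Gamma,\Lambda\ge1$, and set*
$$B:=C_0\Big(\Gamma\Lambda\,e^{\sqrt{\ln\Lambda\,\ln(eK)}}\Big)^{385}.\tag{3}$$
*For all $L,\mu,R>0$ with $\kappa\ge192B\ln(eK)$, there exist an $L$-smooth, $\mu$-strongly convex function $f$ in dimension $(KB)^{\mathcal O(K)}$ and a point $x_0$ at distance $R$ from $x_\star$ such that, for every $(\Gamma,\Lambda)$-tame sequence, BGD with $g\equiv0$ satisfies*

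1. $\nabla f(x_k)\neq0$ *and* $\gamma_k\le 2B/L$ *for all* $k<K$;
2. $\|x_k-x_\star\|^2\ge\frac12e^{-8Bk/\kappa}R^2$ *for all* $k\le K$.

For $\Lambda=1$, the number $B$ does not depend on $K$. We have not tried to optimize the constants.

**Remark 3.3 (Dimension).** Dimension $K+1$ suffices against a given deterministic rule that always produces tame radii and sees only values and gradients at the iterates. Run the rule on $f$, with $x_0$ as the origin, and report each gradient in the Gram–Schmidt coordinates of the gradients seen so far. Then extend this system to $K+1$ orthonormal vectors whose span contains $x_\star-x_0$. The restriction of $f$ to this subspace has the same constants and minimizer, and reproduces the run.

## 4 Convex case

**Corollary 4.1.** *Let $K\ge1$, $\Gamma,\Lambda\ge1$ and $L,R>0$, and define $B$ by (3). There exist a convex $L$-smooth function $f$ and a point $x_0$ at distance $R$ from its unique minimizer such that, with $g\equiv0$, every $(\Gamma,\Lambda)$-tame sequence gives*
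$$\min_{0\le k\le K}F(x_k)-F_\star\ge\frac{LR^2}{1000\,BK}.$$
*For fixed $\Gamma$, this is $\Omega(LR^2/K)$ if $\Lambda=1$, and $LR^2K^{-1}e^{-\mathcal O(\sqrt{\ln K})}$ if $\Lambda>1$ is fixed.*

The constant radius $R/\sqrt K$ attains $LR^2/(2K)$ (Qian and Richtárik, 2026, Corollary 5.4). The optimal rate for $(1,1)$-tame radii is therefore $\Theta(LR^2/K)$. In the worst case, complete knowledge of $f$ gains only a constant factor over a fixed radius.

**Remark 4.2.** If $\Gamma$ and $\Lambda$ are $K^{o(1)}$, then so is $B$, and the exponent $1$ cannot be improved. Polynomial growth does suffice. When $K+1$ is a power of two, the silver stepsizes lie in $[1/L,(K+1)^{1.28}/L]$, and the first equals $\sqrt2/L$. Smoothness gives
$$t_{k+1}\le\gamma_{k+1}(\gamma_k^{-1}+L)\,t_k\le2(K+1)^{1.28}\,t_k.$$
Thus, for $g\equiv0$, $(2,2(K+1)^{1.28})$-tame radii attain $\mathcal O(K^{-1.271})$.

## 5 Strongly convex case

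**Corollary 5.1.** *For all $\Gamma,\Lambda\ge1$ there is a constant $C'$, depending only on them, with the following property. Let $L,\mu,R>0$ and $0<\epsilon\le\frac14$. In each case below, there is one $L$-smooth, $\mu$-strongly convex instance with $g\equiv0$ and initial distance $R$ on which every $(\Gamma,\Lambda)$-tame sequence needs the stated number of iterations to reach $\|x_k-x_\star\|^2\le\epsilon R^2$.*

1. *If $\Lambda=1$ and $\kappa\ge C'\ln\ln\frac1\epsilon$: at least $\frac{\kappa}{C'}\ln\frac1\epsilon$.*
2. *If $\kappa\ge C'$ and $\epsilon\ge e^{-\kappa}$: at least $\kappa\,e^{-C'\sqrt{\ln\kappa}}\ln\frac1\epsilon$.*

The first bound matches the geometric schedule of Qian and Richtárik (2026, Theorem 6.2). The second cannot be proved with a quadratic.

**Example 5.2.** Let $f$ be quadratic with spectrum in $[\mu,L]$. Use the Chebyshev stepsizes of Young (1953) in increasing order:
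$$\gamma_k^{-1}=\mu+(L-\mu)\sin^2\frac{(2K-2k-1)\pi}{4K},\qquad 0\le k<K.$$
They satisfy $\gamma_0\le2/L$ and $\gamma_{k+1}\le9\gamma_k$. With $G_k:=\|\nabla f(x_k)\|$, they give $G_K\le2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^KG_0$.

An eigencomponent of the gradient that grows at step $k$ grows at every later step, so $G_{k+1}^2\le G_k^2+G_K^2$. Hence $t_{k+1}\le9\sqrt2\,t_k$ as long as $G_k>G_K$. Set the radii to zero from the first $k$ with $G_k\le G_K$. The resulting sequence is $(2,13)$-tame and has complexity $\mathcal O(\sqrt\kappa\ln\frac\kappa\epsilon)$.

## 6 Conclusion

Among shrinking radii that start at $\mathcal O(R)$, the known smooth convex rate of BGD is optimal, however the radii are selected. The same holds for the strongly convex rate unless $\epsilon$ is doubly exponentially small in $\kappa$. We do not know whether these two restrictions are necessary. It also remains open whether the subpolynomial loss for $\Lambda>1$ can be removed, and whether one instance of polynomial dimension works for all sequences.

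## Appendix A. The hard instance

Fix $K$, $B$ and $\mu$ as in Theorem 3.1, with $B$ above a sufficiently large absolute constant. Set $c:=(4B)^{-1/2}\le\frac1{12}$ and $n:=\lceil6KB\rceil^3$.

### A.1 One block

For $1\le j\le n$, let
$$\theta_j:=(j+7)^{1/3},\qquad m_j:=\tfrac16\theta_j^{-6}.$$
Equip $\mathbb R^n$ with the inner product $\langle r,r'\rangle:=\sum_jm_jr_jr_j'$. Norms, gradients and adjoints refer to it. This space is isometric to the standard one.

For $j\ge2$, let $\delta_j:=\theta_j/\theta_{j-1}-1$. Concavity of the cube root and comparison with integrals give
$$\tfrac13\theta_j^{-2}\le\theta_j-\theta_{j-1}\le\tfrac1{12},\qquad\delta_j\le\tfrac13\theta_{j-1}^{-3}\le\tfrac1{24},\qquad\sum_{j\ge q}m_j\theta_j\le\tfrac13\theta_q^{-2},\qquad\|\theta\|^2\le\tfrac13.\tag{4}$$

Define
$$\phi(r):=\max_{p\ge0}\Big\{\langle p,r\rangle-\tfrac12\|p\|^2-\tfrac12\big(\max_jp_j\big)^2\Big\}.$$
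As the conjugate of a $1$-strongly convex function, $\phi$ is convex and $1$-smooth. It is nonnegative and positively homogeneous of degree two. Maximizing first over $0\le p_j\le N$ and then over $N$ shows that $p=\nabla\phi(r)$ is given by
$$p_j=\min\{r_j^+,N\},\qquad\text{where}\quad N=\sum_jm_j(r_j-N)^+.\tag{5}$$
The unique solution $N\ge0$ is a nondecreasing, positively homogeneous function of $r^+$. In particular, $\nabla\phi(r)$ depends only on $r^+$.

### A.2 The tree

Take one copy of $\mathbb R^n$, called a *block*, for each word $\beta$ of length at most $K$ over $\{1,\dots,n\}$. The empty word $\varnothing$ is the root, and the words $\beta j$ are the children of $\beta$. Let $\mathcal H$ be the orthogonal sum of the blocks.

For $J\in\mathcal H$, with the convention $J_0^\beta:=0$, define the affine functions $A^\varnothing=\bar A^\varnothing:=1$ and
$$\bar A^{\beta j}:=c\sqrt{m_j}\,(J_j^\beta-J_{j-1}^\beta),\qquad A^{\beta j}:=\bar A^{\beta j}-2c\sqrt{m_j}\,E_j^\beta,\qquad E_j^\beta:=\begin{cases}2\bar A^\beta,&j=1,\\ \delta_jJ^\beta_{j-1},&j\ge2.\end{cases}\tag{6}$$
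We call $A^\beta$ the *amplitude* of $\beta$. Below, $J$ records how far each coordinate has been pushed, and the threshold $E_j^\beta$ keeps $A^{\beta j}$ nonpositive until coordinate $j$ overshoots.

Write $(A^\beta\theta)_\beta=u+TJ$, with $u\in\mathcal H$ and $T$ linear. Then $\|u\|^2=(1+16c^2m_1)\|\theta\|^2\le\frac12$. Since $m_j\le m_{j-1}$, we have $\sum_{\beta\ne\varnothing}(\bar A^\beta)^2\le4c^2\|J\|^2$. Together with $\delta_j\le\frac1{24}$ and $m_1=\frac1{384}$, this gives $\|T\|\le3c$. Hence
$$M:=I-T-T^*\qquad\text{satisfies}\qquad\tfrac12I\preceq M\preceq\tfrac32I.$$

With $\Phi(r):=\sum_\beta\phi(r^\beta)$, the instance on $\mathcal H\times\mathbb R$ is
$$f(y,z):=\frac\mu2\big(\|y\|^2+z^2\big)+\Phi(M^{1/2}y),\qquad x_0:=(M^{-1/2}u,\,1).\tag{7}$$
It is $2$-smooth and $\mu$-strongly convex, with minimizer $0$. Moreover, $1\le\|x_0\|^2\le2$, and the dimension is at most $2n^{K+1}+1$.

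## Appendix B. Proofs for the master theorems

### B.1 Auxiliary lemmas

We first analyze one block in isolation, then the tree without the feedback term $T^*$, and finally show that this term has no effect on $\nabla\Phi$.

**Lemma B.1.** *Fix $A>0$. Starting from $J=0\in\mathbb R^n$, perform at most $K$ updates $J\leftarrow J+hp$, where $p=\nabla\phi(r)$, $r=A\theta-J$, and each update has its own $h\in[0,2B]$. At any time, let $s:=\sum h$ and $\sigma:=\sum hN$ be the sums over past updates. Set $\tau:=1+\sigma/A$ and $p_0:=0$. Then*

1. $0\le J_{j-1}\le J_j\le2BA\theta_j$. *For $j\ge2$, $r_j\le0$ implies $r_{j-1}\le0$, and $r_j\ge0$ implies $J_j-J_{j-1}\le\delta_jJ_{j-1}$.*
2. $N\le A/12$, $\ N\asymp A\tau^{-2}$, $\ \tau\le KB$, *and* $s\lesssim\tau^3$.
3. $\|p\|^2\asymp A^2\tau^{-7}$ *and* $\sum_jm_j(p_j-p_{j-1})^2\lesssim A^2\tau^{-10}$.
4. *Some $j$ with $\tau/3\le\theta_j\le2\tau$ satisfies $p_j-p_{j-1}\ge N/4$.*

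*Proof.* By homogeneity, take $A=1$. Both $r$ and $N$ are nonincreasing in time, and initially $N\le\frac1{12}$ by (4). Thus $\tau\le1+KB/6\le KB$. Since $J_j\le\sigma$, we have $r_n\ge\theta_n-\sigma>1$, so $N>0$ throughout. A coordinate moves only when $r_j>0$, and then $J_j+hp_j\le J_j+2B(\theta_j-J_j)\le2B\theta_j$.

**Step 1: Order.** If $r_j>0$, an update multiplies $r_j^+$ by $(1-h\min\{1,N/r_j\})^+$, which is nondecreasing in $r_j$. Therefore, for every $\lambda\in[0,1]$,
$$\text{once } r_{j-1}^+\le\lambda r_j^+\text{ holds, it holds at all later times.}\tag{8}$$
It holds initially with $\lambda=\theta_{j-1}/\theta_j$. Hence $p_{j-1}\le p_j$ and $J_{j-1}\le J_j$, and $r_j\le0$ implies $r_{j-1}\le0$. If $r_j\ge0$, then $r_{j-1}/\theta_{j-1}\le r_j/\theta_j$, that is, $J_j\le(1+\delta_j)J_{j-1}$. This proves claim 1.

**Step 2: Saturated coordinates.** Call $j$ *saturated* if $r_j\ge N$. Initially all coordinates are saturated.

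An unsaturated coordinate stays unsaturated. Indeed, if $h\ge1$, its new value is nonpositive. If $h<1$, its positive part is multiplied by $1-h$. Every other positive part is multiplied by at least $1-h$, and hence so is $N$.

A saturated coordinate therefore has $J_j=\sigma$. Since $J_j\le\sigma$ always, $j$ is saturated exactly when $\theta_j\ge\sigma+N$. Let $q$ be the first such index. Then $\theta_q\ge\max\{2,\sigma\}$, and either $q=1$ or $\theta_q\le\sigma+N+\frac1{12}$. So $\tau/2\le\theta_q\le2\tau$, and in particular $3\theta_q\le\theta_n$. By (4) and (5),
$$N=\sum_{j\ge q}m_j(\theta_j-\sigma-N)\le\tfrac13\theta_q^{-2}.\tag{9}$$
At least $19\theta_q^3$ indices satisfy $2\theta_q\le\theta_j\le3\theta_q$, and each contributes $\gtrsim\theta_q^{-5}$ to this sum. Thus $N\asymp\tau^{-2}$. Also $s\le\sigma/N\lesssim\tau^3$, because $N$ is nonincreasing. This proves claim 2.

**Step 3: Unsaturated coordinates.** Consider the first time at which $j-1$ is unsaturated. Then $J_{j-1}=J_j=\sigma$ and $q\ge j$. By (4) and (9),
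$$r_j-r_{j-1}=\theta_j-\theta_{j-1}\ge N>r_{j-1}.$$
Hence $r_{j-1}^+\le r_j^+/2$, and by (8) this persists. At every time, therefore,
$$p_j=N\quad(j\ge q),\qquad p_j\le2^{-(q-1-j)}N\quad(j<q).$$
Since $m_j\le(1+q-j)^2m_q$ for $j\le q$, we obtain
$$\sum_jm_j(p_j-p_{j-1})^2\le\sum_{j\le q}m_jp_j^2\lesssim m_qN^2\asymp\tau^{-10}.$$
Together with $N^2\sum_{j\ge q}m_j\asymp\tau^{-7}$, this proves claim 3.

For claim 4, take $j=1$ if $q=1$. Otherwise $p_q-p_{q-2}\ge N/2$, so $j=q$ or $j=q-1$ works, as $\theta_{q-1}\ge\frac{24}{25}\theta_q$. ∎

Now fix $h_0,\dots,h_{K-1}\in[0,2B]$ and consider the following recursion in $\mathcal H$:
$$J(0)=0,\qquad J(k+1)=J(k)+h_kp(k),\qquad p(k)=\nabla\Phi(r(k)),\qquad r(k)=u+TJ(k).\tag{10}$$
Thus $r^\beta=A^\beta\theta-J^\beta$. A block is *alive* when $A^\beta>0$. It is *born at step $k$* if it is alive at time $k+1$ but not at time $k$.

**Lemma B.2.** *Recursion (10) has the following properties.*

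1. *At all times, $\bar A^\beta\ge(A^\beta)^+$. Once $\beta$ is alive, $A^\beta$ and $\bar A^\beta$ remain constant. Hence $J^\beta=0$ until then, and afterwards $\beta$ evolves as in Lemma B.1. Write $\tau_\beta$ for its value of $\tau$, and $\eta_\beta:=A^\beta\tau_\beta^{-5}$.*
2. *If $\beta j$ is born at step $k$, then $\beta$ is alive at time $k$, the step takes $r_j^\beta$ from positive to negative, and $h_k>1$. The children of $\beta$ born at step $k$ satisfy*
$$\sum\bar A^{\beta j}(k+1)^2\lesssim c^2h_k^2\,\eta_\beta(k)^2.$$
3. *There is an absolute constant $C_1\ge1$ such that every block $\beta$ alive at a time $k<K$ has a child $\beta j$, not alive at time $k$, with*
$$A^{\beta j}(k+1)\ge c\Big(\frac{h_k}{C_1}\eta_\beta-C_1\eta_\beta-C_1\bar A^\beta\,\mathbf 1_{\{\tau_\beta\le6\}}\Big),$$
*where the right-hand side is evaluated at time $k$.*

*Proof.* Claim 1 is clear for the root. Assume it for $\beta$, and drop the superscript on $J$, $E$, $r$ and $p$. Lemma B.1(1) gives $\bar A^{\beta j}\ge0$, and $E_j\ge0$ gives $\bar A^{\beta j}\ge A^{\beta j}$. If $\beta$ is not alive, or if $r_j\ge0$, then
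$$J_j-J_{j-1}\le E_j.\tag{11}$$
For $j\ge2$ this follows from Lemma B.1(1), and for $j=1$ from $J_1\le2(A^\beta)^+\le2\bar A^\beta$. In these cases $A^{\beta j}\le0$.

If $\beta$ is alive and $r_j\le0$, then $J_j$ and $J_{j-1}$ never change again, so neither do $A^{\beta j}$ and $\bar A^{\beta j}$. This proves claim 1 by induction on the length of the word.

It also shows that a birth requires $r_j$ to pass from positive to negative. Since $p_j\le r_j^+$, this needs $h_k>1$. Let primes denote values after the step. At a birth, (11) yields
$$J_j'-J_{j-1}'>2E_j'\ge2E_j\ge2(J_j-J_{j-1}).$$
Hence $J_j'-J_{j-1}'\le2h_k(p_j-p_{j-1})$. Squaring, summing and applying Lemma B.1(3) proves claim 2.

For claim 3, a block alive at time $k<K$ has length at most $k$ by claim 2, so it has children. Take $j$ from Lemma B.1(4). Then $r_j>0$, so $\beta j$ is not alive, and
$$A^{\beta j}(k+1)\ge c\sqrt{m_j}\,\big(h_kN/4-2E_j'\big).$$
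If $j=1$, then $\tau_\beta\le6$ and $E_1'=2\bar A^\beta$. If $j\ge2$, then $J_{j-1}\le J_j\le A^\beta\theta_j$, so (4) gives
$$E_j'\le\delta_j\theta_jA^\beta+h_kN/24,\qquad\delta_j\theta_j\lesssim\tau_\beta^{-2}.$$
The claim follows from $\sqrt{m_j}\asymp\tau_\beta^{-3}$ and $N\asymp A^\beta\tau_\beta^{-2}$. ∎

**Lemma B.3.** *Along (10), $\nabla\Phi(u-MJ(k))=p(k)$ for all $k\le K$.*

*Proof.* Since $u-MJ=r+T^*J$, it suffices by (5) to show that $(r+T^*J)^+=r^+$. Let $S^\alpha:=\langle\theta,J^\alpha\rangle$, with $S^\alpha:=0$ for words outside the tree. Lemma B.1(1) gives $0\le S^\alpha\le2B(A^\alpha)^+$.

The variable $J_j^\beta$ enters the amplitudes of $\beta j$, $\beta j1$, $\beta(j+1)$ and $\beta(j+1)1$ only. Reading off its coefficients in (6),
$$m_j(T^*J)^\beta_j=c\sqrt{m_j}\,\Big[S^{\beta j}-4c\sqrt{m_1}\,S^{\beta j1}\Big]-c\sqrt{m_{j+1}}\,\Big[(1+2\delta_{j+1})S^{\beta(j+1)}-4c\sqrt{m_1}\,S^{\beta(j+1)1}\Big],$$
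where the second term is absent for $j=n$. By Lemmas B.2(2) and B.1(1), all terms vanish unless $\beta$ is alive and $r_j^\beta\le0$. Assume this case.

For every $\alpha$, we have $(A^{\alpha1})^+\le c\sqrt{m_1}J_1^\alpha$, and so
$$4c\sqrt{m_1}\,S^{\alpha1}\le8Bc^2m_1J_1^\alpha=m_1\theta_1J_1^\alpha\le S^\alpha.$$
The second bracket is therefore nonnegative.

Next, $J_{j-1}^\beta+E_j^\beta\ge A^\beta\theta_j$. For $j=1$ this follows from $\bar A^\beta\ge A^\beta$, and for $j\ge2$ from $r_{j-1}^\beta\le0$. Thus $A^{\beta j}\le c\sqrt{m_j}\,|r_j^\beta|$, and
$$(T^*J)_j^\beta\le\frac{cS^{\beta j}}{\sqrt{m_j}}\le2Bc^2|r_j^\beta|=\tfrac12|r_j^\beta|.$$
So this coordinate of $r+T^*J$ is nonpositive as well. ∎

### B.2 Proof of Theorem 3.1

**Step 1: The trajectory.** Use the instance (7), and run (10) with $h_k:=\gamma_k/(1-\mu\gamma_k)\in[\gamma_k,2\gamma_k]$. We claim that $x_k=(y_k,z_k)$ satisfies
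$$z_k=P_k,\qquad M^{1/2}y_k=P_k\rho(k),\qquad\text{where }\rho(k):=u-MJ(k).$$
This holds for $k=0$. If it holds for $k$, then homogeneity and Lemma B.3 give
$$\nabla f(x_k)=P_k\big(\mu M^{-1/2}\rho(k)+M^{1/2}p(k),\ \mu\big).\tag{12}$$
Therefore $z_{k+1}=P_{k+1}$ and $M^{1/2}y_{k+1}=P_{k+1}\big(\rho(k)-h_kMp(k)\big)=P_{k+1}\rho(k+1)$.

**Step 2: Claims 1–3.** With sums over the blocks alive at time $k$, define
$$D_k:=\sum_\beta\eta_\beta^2=\sum_\beta(A^\beta)^2\tau_\beta^{-10},\qquad V_k:=\mu^2\big(1+\|J(k)\|^2\big)+\sum_\beta(A^\beta)^2\tau_\beta^{-7}.$$
Only the root is alive at time $0$, so $D_0=1$.

We have $\|x_k\|\ge z_k=P_k$. The cross term in the squared norm of (12) is nonnegative, because $\langle\rho,\nabla\Phi(\rho)\rangle\ge0$. Moreover, $1+\|\rho\|^2\asymp1+\|J\|^2$. Together with Lemma B.1(3), these facts give claim 1.

Claim 2 follows from $1\le\tau_\beta\le KB$ and $1+\|J\|^2\le(1+4B^2)\sum_\beta(A^\beta)^2$.

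In step $k$, $\tau_\beta$ increases by $h_kN/A^\beta\lesssim h_k\tau_\beta^{-2}$. By convexity of $\tau\mapsto\tau^{-7}$, the term $(A^\beta)^2\tau_\beta^{-7}$ decreases by $\lesssim h_k\eta_\beta^2$. Births only add terms, and $\|J(k)\|$ is nondecreasing. This gives claim 3.

**Step 3: Claim 4.** Since $\tau_\beta\ge1$ increases by at most $h_l$ in step $l$,
$$D_k\ge\Big(1+\sum_{i\le l<k}h_l\Big)^{-10}D_i\qquad(i\le k).\tag{13}$$
We prove by induction on $k$ that
$$D_{k+1}\ge\frac{c^2h_k^2}{4C_1^2}D_k,\tag{14}$$
which implies claim 4. Assume (14) for all earlier steps.

Call a block *young* if it is alive at time $k$ with $\tau_\beta\le6$. By Lemmas B.1(2) and B.2(2), a young block other than the root was born at a step $i<k$ with $h_i>1$ and $\sum_{i<l<k}h_l\le s_0$, where $s_0$ is an absolute constant. There are at most $s_0+1$ such steps. For each of them, Lemma B.2(2), the induction hypothesis and (13) give
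$$\sum_{\beta\text{ born at step }i}(\bar A^\beta)^2\lesssim c^2h_i^2D_i\le4C_1^2D_{i+1}\le4C_1^2(1+s_0)^{10}D_k.$$
If the root is young, then $(\bar A^\varnothing)^2=1\le6^{10}D_k$. Hence $\sum_{\beta\text{ young}}(\bar A^\beta)^2\le C_2^2D_k$, for an absolute constant $C_2$.

The children in Lemma B.2(3) are distinct. Each one that is born has $\tau=1$ at time $k+1$, and so contributes its squared amplitude to $D_{k+1}$. The triangle inequality in $\ell_2$ therefore yields
$$\sqrt{D_{k+1}}\ge c\Big(\frac{h_k}{C_1}-C_1-C_1C_2\Big)\sqrt{D_k}.$$
This proves (14) when $h_k\ge h_*:=2C_1^2(1+C_2)$. When $h_k<h_*$, (13) gives $D_{k+1}\ge(1+h_*)^{-10}D_k$. This implies (14) provided $c^2h_*^2\le(1+h_*)^{-10}$, which holds once $B$ exceeds an absolute constant. ∎

### B.3 Proof of Theorem 3.2

**Step 1: Parameters.** Let $C$ be the constant of Theorem 3.1, and let $C_0:=e^9(3C^5)^4$. Set
$$\xi:=\sqrt{\ln\Lambda\,\ln(eK)},\qquad\nu:=\frac1{48}\min\Big\{1,\frac{1+\xi}{\ln(eK)}\Big\},\qquad a:=e\Lambda^{1/\nu},\qquad b:=a\sqrt{CB}.$$
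Then $K^{48\nu}\le e^{1+\xi}$ and $\Lambda^{1/(48\nu)}\le\max\{\Lambda,e^\xi\}$. Hence (3) implies
$$B\ge\big(3C^5\Gamma^2a^2K^{12\nu}\big)^4,\tag{15}$$
and in particular $b\le B$.

Multiplying $f$ by a positive constant does not change the BGD iterates, and rescaling the space rescales the radii and $R$ alike. We may therefore take $L=2$ and $\mu=2/\kappa$, and use the instance of Theorem 3.1 with $R=\|x_0\|$. This is allowed because the assumption on $\kappa$ gives $2\mu B\le\nu\le1$.

We prove $\gamma_k\le B$ by induction on $k<K$. At each stage, Theorem 3.1 applies to the earlier stepsizes padded with zeros. It shows that $\nabla f(x_k)\ne0$, so (2) is valid. Since $V_0\ge1$, we have $\gamma_0\le\Gamma\sqrt{2C}<b$.

Let $k\ge1$, let $i<k$ be the last index with $\gamma_i<b$, and put $\ell:=k-i$. If $\gamma_i=0$, then $t_k=0$ by tameness, so assume $\gamma_i>0$. We have $P_i/P_k\le e^{2\mu B\ell}\le e^{\nu\ell}$ and $\Lambda e^\nu=a^\nu$. Tameness and Theorem 3.1(1) then give
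$$\gamma_k^2\le C^2\Gamma^2a^{2\nu\ell}\,\frac{\gamma_i^2V_i}{V_k}.\tag{16}$$

**Step 2: Two bounds on the ratio.** For $i<l<k$ we have $\gamma_l\ge b$, so $D_{l+1}\ge a^2D_l$ by Theorem 3.1(4). In particular, $\sum_{l=i}^{k-1}D_{l+1}\le2D_k\le2V_k$. Using claims 3 and 4 of that theorem, and $\gamma_l\ge\gamma_i$,
$$V_i\le V_k+C\sum_{l=i}^{k-1}\gamma_lD_l\le V_k+\frac{C^2B}{\gamma_i}\sum_{l=i}^{k-1}D_{l+1}\le\Big(1+\frac{2C^2B}{\gamma_i}\Big)V_k.$$
Thus $\gamma_i^2V_i/V_k\le b^2+2C^2Bb\le3C^3aB^{3/2}$. On the other hand, claims 2 and 4 give
$$\gamma_i^2V_i\le C^2B(KB)^{12}D_{i+1}\le C^2B(KB)^{12}a^{2-2\ell}\,V_k.$$
Combining the two bounds,
$$\frac{\gamma_i^2V_i}{V_k}\le3C^3aB^{3/2}\min\big\{1,(KB)^{12}a^{1-2\ell}\big\}.$$

**Step 3: Closing the induction.** Insert this into (16) and use $\min\{1,X\}\le X^\nu$. The factors that depend on $\ell$ cancel. Since $12\nu\le\frac14$, (15) yields
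$$\gamma_k^2\le3C^5\Gamma^2a^2K^{12\nu}B^{7/4}\le B^2.$$
This proves claim 1. Finally, for every $k\le K$,
$$\|x_k\|^2\ge P_k^2\ge e^{-4\mu Bk}\ge\tfrac12e^{-8Bk/\kappa}R^2.\qquad∎$$

## Appendix C. Proofs for the convex and strongly convex cases

### C.1 Proof of Corollary 4.1

Apply Theorem 3.2 with $\kappa=192BK$, which is admissible since $K\ge\ln(eK)$. For $k\le K$, strong convexity gives
$$F(x_k)-F_\star\ge\frac\mu2\|x_k-x_\star\|^2\ge\frac{e^{-1/24}LR^2}{768BK}\ge\frac{LR^2}{1000BK}.\qquad∎$$

### C.2 Proof of Corollary 5.1

Let $K:=\lceil\kappa\ln\frac1\epsilon\rceil$, so that $\ln(eK)\le2+\ln\kappa+\ln\ln\frac1\epsilon$. In case 1, $B=C_0\Gamma^{385}$. In case 2, $K\le2\kappa^2$, so $B=e^{\mathcal O(\sqrt{\ln\kappa})}$ with a constant depending on $\Gamma$ and $\Lambda$. In both cases $\kappa\ge192B\ln(eK)$ once $C'$ is large enough, and Theorem 3.2 applies.

Suppose $\|x_k-x_\star\|^2\le\epsilon R^2$. If $k\le K$, then
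$$k\ge\frac\kappa{8B}\ln\frac1{2\epsilon}\ge\frac{\kappa}{16B}\ln\frac1\epsilon.$$
If $k>K$, the same bound holds by the choice of $K$. Both claims follow. ∎
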